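# A Short Proof of the Complex-Valued Multivariate Neural Network Approximation Theorems for the Parameterized Half-Hyperbolic Tangent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Karateke's trigonometric, hyperbolic and iterated error estimates for normalized multivariate neural network (MNN) operators on a box in $\mathbb{R}^N$. A shift of the summation index controls the distant nodes, and the ordinary Taylor formula at two points treats the trigonometric and hyperbolic cases together. The resulting bounds are stronger than the original ones, and their constants are polynomial rather than exponential in $N$.

**Keywords:** neural network operators; parameterized half-hyperbolic tangent function; modulus of continuity; Jackson-type inequalities; iterated approximation

**MSC:** 41A17; 41A25; 41A30; 41A36

## 1. Introduction

Feed-forward neural networks with a continuous sigmoidal activation can approximate any continuous function on a compact set [1,2]. Neural network operators make this constructive: their coefficients are samples of the target function, and their error can be bounded explicitly.

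Anastassiou [3] obtained such bounds in terms of the modulus of continuity, and Chen and Cao [4] studied operators built from the logistic function. Multivariate hyperbolic tangent operators appear in [5], their iterates in [6], and the activation considered here in [7]. Costarelli and Spigler [8] treated general sigmoidal functions by means of moments of the kernel. Coroianu, Costarelli and Kadak [9] related the rate to the asymptotic behavior of the activation, reducing multivariate estimates to univariate ones. The usual preparation in this theory has three parts: a partition of unity, a lower bound for the normalizing sum, and an estimate of an infinite tail or moment series.

Following the univariate work [10], Karateke [11, Theorems 7–9] gave trigonometric, hyperbolic and iterated estimates for complex-valued functions of several variables. Her proof, the only one known to us, imports those three preparatory results from [7] and two special Taylor formulae from [12] (see also [13]). It then estimates the two remainders separately and bounds the first and second moments of the operator.

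We prove all three theorems without these ingredients, using two elementary lemmas. The first compares the distant terms of a finite sum with other terms of the same sum, so the normalization cancels. The second handles both pairs of Taylor coefficients through one identity for quadratics. It also turns out that only part (i) of Theorems 7 and 8 of [11] requires any differentiation.

The underlying devices are classical. Splitting into near and distant nodes goes back to Bernstein's proof of the Weierstrass theorem and is used in [5,11]. Comparing a tail with a shifted block is a familiar way to estimate binomial sums [14, Section 3.8]. Recovering derivatives from values of a Taylor polynomial is the standard argument for Landau-type inequalities. The telescoping argument for iterates is the one in [6,11]. Our contribution is to combine these into a shorter proof with better bounds.

Section 2 describes the density function. Section 3 defines the operators and proves the two lemmas. Section 4 contains the approximation theorems, and Section 5 gives closing comments.

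## 2. Preliminaries

Fix $q,\beta>0$. The activation function and its density function are

$$
\psi_q(t)=\frac{1-qe^{-\beta t}}{1+qe^{-\beta t}},\qquad D_q(t)=\frac{\psi_q(t+1)-\psi_q(t-1)}{4},\qquad t\in\mathbb{R}.
$$

The estimates of [11] involve the constants

$$
Q=\max\{q,1/q\},\qquad C=2Qe^{2\beta},\qquad \nabla(q)=\max\left\{\frac1{D_q(\beta_q)},\frac1{D_{1/q}(\beta_{1/q})}\right\},
$$

where $\beta_q,\beta_{1/q}>1$. These two numbers are further restricted in [11], but here they may be any numbers greater than $1$.

Subtracting the two fractions gives

$$
D_q(t)=\frac{\sinh\beta}{2\cosh\beta+qe^{-\beta t}+q^{-1}e^{\beta t}}. \tag{1}
$$

The denominator lies between $Q^{-1}e^{\beta|t|}$ and $(2\cosh\beta+q+q^{-1})e^{\beta|t|}$. Since $\sinh\beta\le e^\beta/2$, we obtain

$$
D_q(0)\,e^{-\beta|t|}\le D_q(t)\le \frac C4\,e^{-\beta(|t|+1)}. \tag{2}
$$

Applying (1) with the parameter $1/Q\in\{q,1/q\}$ at the point $s=\beta_{1/Q}>1$ also gives

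$$
\nabla(q)\ge\frac{2\cosh\beta+2\cosh(\beta s+\ln Q)}{\sinh\beta}\ge\max\left\{4,\frac1{D_q(0)}\right\}, \tag{3}
$$

because $\beta s+\ln Q$ exceeds both $\beta$ and $\ln Q\ge0$. We need (3) only to compare our constants with those of [11].

## 3. $\mathbb{C}$-Valued Normalized MNN Operators

Let $\Omega=\prod_{i=1}^N[a_i,b_i]$ and $L=\max_i(b_i-a_i)$. As in [11], we take $n\in\mathbb{N}$ such that all the sets $I_i=\mathbb{Z}\cap[na_i,nb_i]$ are nonempty.

**Definition 1** ([11]). For $f:\Omega\to\mathbb{C}$ and $x\in\Omega$, put

$$
S_n(f,x)=\sum_{k\in I_1\times\dots\times I_N}w_k(x)\,f\!\left(\frac kn\right),\qquad w_k(x)=\prod_{i=1}^N\frac{D_q(nx_i-k_i)}{\sum_{l\in I_i}D_q(nx_i-l)}.
$$

The weights are positive and sum to $1$. Hence the linear operator $S_n$ fixes constants and does not increase the supremum norm.

**Definition 2.** For $f\in C(\Omega,\mathbb{C})$ and $\delta>0$, the modulus of continuity is

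$$
\omega_1(f,\delta)=\sup\{|f(y)-f(z)|:\ y,z\in\Omega,\ \|y-z\|_\infty\le\delta\}.
$$

For $f\in C^2(\Omega,\mathbb{C})$, write $f_\alpha=\partial^\alpha f$ in multi-index notation, and set

$$
\omega^{\max}_{1,2}(\delta)=\max_{|\alpha|=2}\omega_1(f_\alpha,\delta),\qquad M=\max_{|\alpha|=2}\|f_\alpha\|_\infty .
$$

**Lemma 1** (Localization). *Let $x\in\Omega$ and $\delta>0$, and put*

$$
\varepsilon=\frac{NC}{4D_q(0)}\,e^{-\beta n\delta}. \tag{4}
$$

*Suppose that $F:\Omega\to\mathbb{C}$ satisfies $|F(y)|\le U$ whenever $\|y-x\|_\infty\le\delta$, and $|F|\le V$ on $\Omega$. Then $|S_n(F,x)|\le U+V\varepsilon$.*

**Proof.** Fix $i$, and call $l\in I_i$ *distant* if $|nx_i-l|>n\delta$. Move each distant $l$ by $j=\lfloor n\delta\rfloor$ units toward $nx_i$, and call the resulting integer $l'$. It lies between $l$ and $nx_i$, so $l'\in I_i$. The map $l\mapsto l'$ is injective, since it is a translation on each side of $nx_i$ and keeps every point strictly on its own side.

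We have $|nx_i-l|=|nx_i-l'|+j$ and $j+1>n\delta$. Therefore (2) gives

$$
D_q(nx_i-l)\le\frac C4\,e^{-\beta n\delta}\,e^{-\beta|nx_i-l'|}\le\frac\varepsilon N\,D_q(nx_i-l').
$$

Summing and using injectivity,

$$
\sum_{l\text{ distant}}D_q(nx_i-l)\le\frac\varepsilon N\sum_{l\in I_i}D_q(nx_i-l).
$$

By the product form of $w_k(x)$, the indices $k$ with distant $i$th coordinate thus have total weight at most $\varepsilon/N$. Adding over $i$, the nodes with $\|k/n-x\|_\infty>\delta$ have total weight at most $\varepsilon$. Bound $|F|$ by $V$ at these nodes and by $U$ at the others. $\square$

**Lemma 2** (Taylor estimate with modified coefficients). *Let $\sigma,\tau\in\mathbb{R}$ satisfy*

$$
\theta:=|1+\sigma-4\tau|+|8\tau-4\sigma|\le1. \tag{5}
$$

*For $g\in C^2([0,1],\mathbb{C})$, put $u=\|g-g(0)\|_\infty$ and $v=\|g''-g''(0)\|_\infty$. Then*

$$
|g(1)-g(0)-\sigma g'(0)-\tau g''(0)|\le\theta u+v .
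$$

**Proof.** Let $p(t)=g'(0)t+g''(0)t^2/2$. For $0\le t\le1$, Taylor's formula gives

$$
|g(t)-g(0)-p(t)|=\left|\int_0^t(t-s)\bigl(g''(s)-g''(0)\bigr)\,ds\right|\le\frac v2,
$$

and so $|p(t)|\le u+v/2$. Comparing the coefficients of $g'(0)$ and $g''(0)$ shows that

$$
g(1)-g(0)-\sigma g'(0)-\tau g''(0)=\bigl[g(1)-g(0)-p(1)\bigr]+(1+\sigma-4\tau)\,p(1)+(8\tau-4\sigma)\,p\bigl(\tfrac12\bigr).
$$

The right side has modulus at most $v/2+\theta(u+v/2)\le\theta u+v$. $\square$

## 4. Approximation Results

For $f\in C^2(\Omega,\mathbb{C})$, define the corrected error

$$
\begin{aligned}
\Delta_n^{\sigma,\tau}(f,x)={}&S_n(f,x)-f(x)-\sigma\sum_{i=1}^N\partial_if(x)\,S_n\bigl((\cdot-x)_i,x\bigr)\\
&-2\tau\sum_{|\alpha|=2}\frac{f_\alpha(x)}{\alpha!}\,S_n\bigl((\cdot-x)^\alpha,x\bigr).
\end{aligned}
$$

We first prove estimates that do not involve $\nabla(q)$.

**Theorem 1.** *Let $\delta>0$, and let $\varepsilon$ be given by (4).*

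*(i) If $f\in C(\Omega,\mathbb{C})$, then*

$$
\|S_nf-f\|_\infty\le E_0:=\omega_1(f,\delta)+2\|f\|_\infty\,\varepsilon .
$$

*(ii) If $f\in C^2(\Omega,\mathbb{C})$ and $\sigma,\tau$ satisfy (5), then for every $x\in\Omega$,*

$$
|\Delta_n^{\sigma,\tau}(f,x)|\le\theta E_0+E_2,\qquad E_2:=N^2\bigl(\delta^2\omega_{1,2}^{\max}(\delta)+2L^2M\varepsilon\bigr).
$$

**Proof.** For (i), apply Lemma 1 to $F=f-f(x)$.

For (ii), let $y\in\Omega$, $h=y-x$ and $g(t)=f(x+th)$. Then

$$
g'(0)=\sum_i h_i\,\partial_if(x),\qquad g''(t)=\sum_{i,j}h_ih_j\,\partial_i\partial_jf(x+th)=2\sum_{|\alpha|=2}\frac{h^\alpha}{\alpha!}f_\alpha(x+th).
$$

Hence the function $F(y)=g(1)-g(0)-\sigma g'(0)-\tau g''(0)$ satisfies $S_n(F,x)=\Delta_n^{\sigma,\tau}(f,x)$. The sum over $i,j$ has $N^2$ terms, so Lemma 2 gives

$$
\begin{aligned}
|F(y)|&\le\theta\,\omega_1(f,\delta)+N^2\delta^2\omega_{1,2}^{\max}(\delta)&&\text{if }\|y-x\|_\infty\le\delta,\\
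|F(y)|&\le2\theta\|f\|_\infty+2N^2L^2M&&\text{for all }y\in\Omega.
\end{aligned}
$$

Now apply Lemma 1. $\square$

The trigonometric and hyperbolic theorems of [11] differ only in three constants, listed in Table 1. Both rows satisfy (5) and have $\kappa>1/4$.

**Table 1.** The constants in the two cases.

| Case | $\sigma$ | $\tau$ | $\kappa$ | Resulting $\theta$ |
|---|---|---|---|---|
| Trigonometric | $\sin1$ | $2\sin^2\frac12$ | $1-\cos1=0.459\ldots$ | $0.314\ldots$ |
| Hyperbolic | $\sinh1$ | $2\sinh^2\frac12$ | $\frac12\cosh1=0.771\ldots$ | $0.359\ldots$ |

To state these theorems, fix $0<\lambda<1$ and put $\eta_n=Ce^{-\beta n^{1-\lambda}}$. Define

$$
R_n(f)=\frac{N^2\omega_{1,2}^{\max}(n^{-\lambda})}{n^{2\lambda}}+\omega_1(f,n^{-\lambda})+\bigl(2N^2L^2M+2\|f\|_\infty\bigr)\eta_n
$$

and

$$
G_n(f,x)=\sigma\sum_{i=1}^N|\partial_if(x)|\bigl(n^{-\lambda}+(b_i-a_i)\eta_n\bigr)+2\tau\sum_{|\alpha|=2}\frac{|f_\alpha(x)|}{\alpha!}\bigl(n^{-2\lambda}+(b-a)^\alpha\eta_n\bigr).
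$$

Let $\overline G_n(f)$ be the last expression with $\|\partial_if\|_\infty$ and $\|f_\alpha\|_\infty$ in place of $|\partial_if(x)|$ and $|f_\alpha(x)|$.

**Theorem 2** (cf. [11, Theorems 7 and 8]). *Let $f\in C^2(\Omega,\mathbb{C})$ and $0<\lambda<1$, and take $\sigma,\tau,\kappa$ from either row of Table 1. Then, for every $x\in\Omega$:*

*(i)* $\ |\Delta_n^{\sigma,\tau}(f,x)|\le\nabla(q)^N\kappa R_n(f)$;

*(ii)* $\ |S_n(f,x)-f(x)|\le\nabla(q)^N\kappa R_n(f)$;

*(iii)* $\ |S_n(f,x)-f(x)|\le\nabla(q)^N\bigl(G_n(f,x)+\kappa R_n(f)\bigr)$;

*(iv)* $\ \|S_nf-f\|_\infty\le\nabla(q)^N\bigl(\overline G_n(f)+\kappa R_n(f)\bigr)$.

*In particular, $S_nf\to f$ pointwise and uniformly as $n\to\infty$.*

**Proof.** Take $\delta=n^{-\lambda}$ in Theorem 1, and let $K=\nabla(q)^N/4$. By (3), we have $K\ge1$ and $N\le4^{N-1}\le\nabla(q)^{N-1}$, and therefore

$$
\varepsilon=\frac{N\eta_n}{4D_q(0)}\le\frac{N\nabla(q)}4\,\eta_n\le K\eta_n .
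$$

Consequently,

$$
E_0+E_2\le KR_n(f)\le\nabla(q)^N\kappa R_n(f).
$$

By Theorem 1, each of the four left sides is at most $E_0+E_2$. Since $G_n$ and $\overline G_n$ are nonnegative, (i)–(iv) follow. Convergence follows from (ii), because $R_n(f)\to0$ by uniform continuity. $\square$

**Theorem 3** (cf. [11, Theorem 9]). *Under the assumptions of Theorem 2, for every $r\in\mathbb{N}$,*

$$
\|S_n^rf-f\|_\infty\le r\,\|S_nf-f\|_\infty\le r\,\nabla(q)^N\bigl(\overline G_n(f)+\kappa R_n(f)\bigr).
$$

**Proof.** We have $S_n^rf-f=\sum_{j=0}^{r-1}S_n^j(S_nf-f)$, and $S_n$ does not increase the supremum norm. This gives the first inequality, and Theorem 2(iv) gives the second. $\square$

**Remark 1.** These results contain those of [11] at full strength. For the two rows of Table 1, the right side of Theorem 2(iv) is exactly $\varrho_n(f)$ and $\varkappa_n(f)$ of [11, (13) and (16)]. Moreover:

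- The assumption $n^{1-\lambda}>2$ made in [11] is not needed.
- Part (ii) in [11] assumes that the first and second partial derivatives vanish at a point $x_0$. Here it holds at every point without that assumption.
- The proof allows $\kappa$ to be replaced by $1/4$, and $G_n$ and $\overline G_n$ to be deleted. It therefore also covers Theorem 8(iii) of [11] as printed, where one $n^{-\lambda}$ in $G_n$ appears as $n^{-\beta}$.

**Remark 2.** The argument also repairs a step in [11]. Remark 2(v),(vii) of that paper bounds the sum of $\prod_iD_q(nx_i-k_i)$ over $\|k/n-x\|_\infty>n^{-\lambda}$ by $\eta_n$, independently of $N$. This cannot hold in every dimension.

Indeed, take $x=0$ and fix $n$ so large that $n^{1-\lambda}>2$ and $\eta_n<1$. The series $\sum_{l\in\mathbb{Z}}D_q(l)$ telescopes to $1$. Hence the tail sum over $\mathbb{Z}^N$ equals $1-(1-t)^N$, where $t=\sum_{|l|>n^{1-\lambda}}D_q(l)\in(0,1)$. For large $N$ this exceeds $\eta_n$, and so does the tail sum over a sufficiently large box. Lemma 1 includes a factor $N$, and the proof of Theorem 2 shows that $\nabla(q)^N$ absorbs it. The final estimates stated in [11] are therefore correct.

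## 5. Conclusions and Discussion

The trigonometric, hyperbolic and iterated estimates all follow from a shift in a finite sum and an identity for quadratics. Working directly with the normalized weights removes the factor $\nabla(q)^N\ge4^N$. In Theorem 1(i), the modulus of continuity has coefficient $1$, the exponentially small term is linear in $N$, and $f$ need only be continuous.

The trigonometric and hyperbolic coefficients matter only through condition (5). The ordinary Taylor coefficients $(\sigma,\tau)=(1,\frac12)$ give $\theta=0$, and then the term $E_0$ disappears from Theorem 1(ii). Likewise, the activation enters Theorem 1 only through (2). The same proof therefore applies to any kernel lying between two positive multiples of $e^{-\beta|t|}$.

## Abbreviations

| Symbol | Description |
|---|---|
| MNN | Multivariate neural network |
| $\psi_q$, $D_q$ | Activation function and its density function |
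| $\Omega$, $L$ | The box and the length of its longest side |
| $S_n$, $S_n^r$ | Normalized MNN operator and its $r$th iterate |
| $\omega_1$ | Modulus of continuity for the maximum norm |
| $\varepsilon$ | Bound for the total weight of the distant nodes |
| $\Delta_n^{\sigma,\tau}$ | Error after the first- and second-order corrections |
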